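# Shortest Escape Times of Exponential Dynamic Energy Networks: An Asymptotically Sharp Speed Limit and Designed Replay in the Static Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exponential Dynamic Energy Network (EDEN) recalls sequences by letting a slow population reshape the energy of a fast one. For random memories, its escape time is predicted to diverge when the ratio $r=\alpha_s/\alpha_c$ of self-interaction to cross-interaction reaches one, and the network is called static beyond that point. We ask how fast EDEN can run when its binary memories are arbitrary. We prove a lower bound on the mean time between flips of a neuron that holds for every stored list, all positive parameters and almost every initial state. In the iterated limit of high gain, separated timescales and small retrieval tolerance, we determine the optimum, including its constant. It is $\mathcal T_d\ln\frac{1+r}{1-r}$ for $r<1$, $\mathcal T_d\ln\alpha_s$ for $r=1$, and $K(r)\alpha_s\mathcal T_f$ for $r>1$, with $K$ explicit. We also show that, at every fixed parameter setting with $r>1$, a designed list of distinct patterns makes the unmodified network replay any prescribed cyclic sequence on a set of readout neurons. The sequence can be exponentially long in the number of feature neurons.

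## 1 Introduction

A sequence memory has to hold each item and then release it. Symmetric networks do the first by descending an energy [2]. Kleinfeld [3] and Sompolinsky and Kanter [4] obtained the second by adding delayed asymmetric connections. Later work interpreted slow signals of this kind as deformations of the energy surface [6, 7].

Karuvally, Lertsaroj, Sejnowski and Siegelmann [1] combined this idea with a softmax hidden layer [5] to obtain EDEN. Assuming independent random memories, instantaneous transients and Markovian transitions, they derived the escape time $-\mathcal T_d\ln(1-\sqrt r)$ for $r<1$ and a static regime for $r>1$. Their analysis leaves open whether this law belongs to the architecture or to the random patterns. Could other memories be recalled faster? Could they be recalled at all when $r>1$?

We answer both questions. Our analysis shows that (1) an energy balance and a phase-volume balance impose a speed limit that is independent of the network size and the stored patterns, (2) the limit is asymptotically attained below, on and above the phase boundary, and (3) with designed lists, the static regime supports arbitrary sequences of exponential length. When the memories may be chosen, $r=1$ is the point at which the shortest escape time starts to grow with the gain.

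The closest later results are by Betteti and coauthors [10, 11]. They derive escape times and gain thresholds for input-driven Hopfield networks with orthogonal memories and pointwise activations, and [11] lists the softmax case as unaddressed. The analyses in [8, 9] concern the capacity of dense sequence memories for random patterns. We know of no earlier bound on escape times that holds for all binary pattern sets. Our volume argument is a form of a known principle [12, 13]. Our construction borrows transverse stability of synchronized motion [14], the flattening of an energy surface by stored morphs [15], and circuit codes [16].

## 2 Results

### 2.1 The network and its escape time

Let $\xi^{(1)},\dots,\xi^{(P)}\in\{\pm1\}^N$ be any cyclic list. For positive $\alpha_s,\alpha_c,\mathcal T_f,\mathcal T_d$, EDEN is

$$
\mathcal T_f\dot v=y-v,\qquad \mathcal T_d\dot s=v-s,\qquad y=\sum_\mu p_\mu\xi^{(\mu)},\tag{1}
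$$

$$
p_\mu=\frac{e^{h_\mu}}{Z},\qquad Z=\sum_\mu e^{h_\mu},\qquad h_\mu=\alpha_s\,\xi^{(\mu)}\!\cdot v+\alpha_c\,\xi^{(\mu-1)}\!\cdot s .
$$

States $(v,s)$ lie in the forward-invariant cube $[-1,1]^{2N}$. We write $r=\alpha_s/\alpha_c$ and $\varepsilon=\mathcal T_f/\mathcal T_d$.

Consecutive memories may differ in any number of bits, so we measure escape per neuron. Fix a tolerance $\delta\in(0,\frac12]$. Neuron $i$ *flips* whenever $v_i$ completes a passage from $[-1,-1+\delta]$ to $[1-\delta,1]$, or back. If $F(T)$ counts all flips up to time $T$, the *escape time* is

$$
\tau=\liminf_{T\to\infty}\frac{NT}{F(T)} .
$$

A transition between random memories flips half of the neurons. The prediction of [1] is therefore $\tau=-2\mathcal T_d\ln(1-\sqrt r)$ for $r<1$, and $\tau=\infty$ for $r\ge1$.

The *shortest escape time* $\tau^*$ is the infimum of all $t$ such that, for some $N$ and some list, $\tau\le t$ on a set of initial states of positive volume. It depends only on the four parameters and on $\delta$.

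### 2.2 Energy and volume dynamics

Write $\langle\cdot\rangle$ for a long-time average over neurons and time. Two balances govern the network (Appendix A):

$$
\alpha_s\mathcal T_f\langle\dot v^2\rangle\le\alpha_c\langle|\dot s|\rangle,\tag{2}
$$

$$
\alpha_s\langle1-y^2\rangle\le1+\varepsilon .\tag{3}
$$

Inequality (2) holds on every trajectory. It says that the slow population must supply the energy that the fast population dissipates. A full flip driven by a saturated input $y_i=\pm1$ dissipates $2\alpha_s$, while the corresponding slow neuron supplies at most $2\alpha_c$. This explains the threshold $r=1$ without any assumption of randomness.

A gentler flip dissipates less, but it keeps $y_i$ unsaturated, and then the flow expands volume. Inequality (3), which holds for almost every initial state, limits how often this can happen.

### 2.3 Characterization of the shortest escape time

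For $r>1$, define $\beta\in(0,\pi/2)$ and $K(r)$ by

$$
\beta\cot\beta+\cos^2\beta=\frac2r,\qquad K(r)=1-2\beta\cot2\beta .\tag{4}
$$

The left side of the first equation decreases from $2$ to $0$, so $\beta$ is unique. One has $K(r)\sim2(r-1)$ as $r\downarrow1$ and $K(r)\sim\pi^2r/8$ as $r\to\infty$.

**Theorem 1 (speed limit).** *For every binary list, all positive parameters and almost every initial state, either $\tau=\infty$ or $\hat\tau=\tau/(1-\delta)$ satisfies*

$$
\boxed{\;\alpha_s-\alpha_c\tanh\frac{\hat\tau}{2\mathcal T_d}\;\le\;\frac{\hat\tau}{2}\Big(\frac1{\mathcal T_f}+\frac1{\mathcal T_d}\Big).\;}\tag{5}
$$

*If also $r>1$ and $\varepsilon\le\delta/4$, then, with $C_r$ depending only on $r$,*

$$
\tau\ge\alpha_s\mathcal T_f\big[K(r)-C_r(\delta+\varepsilon/\delta)\big].\tag{6}
$$

These bounds are asymptotically optimal in all three regimes.

**Theorem 2 (sharpness).** *Fix $r>0$. Let $\alpha_s\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. In this limit*

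$$
\boxed{\;\tau^*\sim\begin{cases}\mathcal T_d\ln\dfrac{1+r}{1-r},&r<1,\\[2mm] \mathcal T_d\ln\alpha_s,&r=1,\\[1mm] K(r)\,\alpha_s\mathcal T_f,&r>1,\end{cases}\;}
$$

*meaning that the iterated lower and upper limits of the ratio both equal one.*

Appendix B proves the lower bounds. For $r\le1$, two opposite patterns attain them (Appendix C). For small $r$, the optimum is about $2r\mathcal T_d$, whereas the prediction for random memories is about $2\sqrt r\,\mathcal T_d$.

For $r>1$, the construction flips blocks of neurons one at a time (Appendices D and E). The list includes partially flipped blocks, which flatten the path enough to satisfy (2). The neurons of a block drift apart during a flip and synchronize again at rest. To leading order, they stay synchronized exactly when (3) holds, which is why the constants match.

### 2.4 The static regime has exponential capacity with designed lists

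**Theorem 3 (replay).** *Fix $\alpha_s>\alpha_c>0$, $\mathcal T_f$, $\mathcal T_d$ and $\delta$. There is a constant $C$, depending only on these, with the following property. For every cyclic sequence $w^1,\dots,w^R\in\{\pm1\}^d$, repetitions allowed, there is a list of distinct binary patterns with*

$$
N\le C(d+\ln R),\qquad P\le CRN,
$$

*such that $d$ designated feature neurons visit $w^1,\dots,w^R$ in cyclic order forever. Each visit is accurate to $\delta$ in every coordinate. Between visits, a designated neuron flips once if its bit changes, and does not flip otherwise. This holds whenever $v(0)$ and $s(0)$ are both within $1/C$ of a specified stored pattern in the maximum norm.*

Taking all $R=2^d$ words gives a cycle of $e^{\Omega(N)}$ distinct readouts, however large $r$ is. This does not contradict [1], where the list is random and is itself the target sequence.

## 3 Biological Relevance

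The slow population of EDEN was compared in [1] to ramping cells. The proof of Theorem 1 gives, for almost every trajectory,

$$
\langle|\dot s|\rangle\ge r\langle|\dot v|\rangle-\frac{1}{\alpha_c}\Big(\frac1{\mathcal T_f}+\frac1{\mathcal T_d}\Big).
$$

At high gain, the distance travelled by the ramping population must therefore be at least about $r$ times that travelled by the feature population. This relation does not involve the stored patterns, so it offers a test of the model that needs no knowledge of them. We have not compared it with recordings.

## 4 Discussion

The divergence of the escape time at $r=1$ depends on the choice of memories. The constraint that survives for all binary memories is a speed limit. Below the boundary it is set by the slow population's ability to follow the fast one. Above the boundary it is set by the volume contraction needed to offset unstable transitions, and its timescale changes from $\mathcal T_d$ to $\alpha_s\mathcal T_f$.

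**Limitations.** (1) The dynamics are noiseless, and Theorem 1 excludes a null set of initial states. (2) The constants in Theorem 2 are exact only in the stated order of limits. (3) We do not show that optimal speed and exponential length can be attained together. The network of Theorem 3 takes time of order $N$ per word. (4) The constant in Theorem 3 is large, and its list contains auxiliary patterns that replay skips. As in [1], capacity is measured against feature neurons, and the hidden layer grows with the sequence.

## References

1. A. Karuvally, P. Lertsaroj, T. J. Sejnowski, H. T. Siegelmann. Exponential dynamic energy network for high capacity sequence memory. NeurIPS, 2025. arXiv:2510.24965.
2. J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. PNAS, 1982.
3. D. Kleinfeld. Sequential state generation by model neural networks. PNAS, 1986.
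4. H. Sompolinsky, I. Kanter. Temporal association in asymmetric neural networks. Phys. Rev. Lett., 1986.
5. H. Ramsauer et al. Hopfield networks is all you need. ICLR, 2021.
6. A. Karuvally, T. J. Sejnowski, H. T. Siegelmann. General sequential episodic memory model. ICML, 2023.
7. L. Herron, P. Sartori, B. Xue. Robust retrieval of dynamic sequences through interaction modulation. PRX Life, 2023.
8. H. T. Chaudhry, J. A. Zavatone-Veth, D. Krotov, C. Pehlevan. Long sequence Hopfield memory. NeurIPS, 2023.
9. M. Mishima, A. Sakata, K. Mimura. Sequential retrieval in dense associative memory: asymptotic dynamics and storage capacity. arXiv:2609.13987.
10. S. Betteti, G. Baggio, S. Zampieri. A dynamical theory of sequential retrieval in input-driven Hopfield networks. arXiv:2603.03201.
11. S. Betteti, M. Martin, M. G. Pedersen, S. Zampieri, G. Baggio. Memory flows: geometry and dynamics of sequential retrieval in input-driven Hopfield networks. arXiv:2611.09995.
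12. D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. J. Stat. Phys., 1996.
13. A. Rantzer. A dual to Lyapunov's stability theorem. Systems & Control Letters, 2001.
14. H. Fujisaka, T. Yamada. Stability theory of synchronized motion in coupled-oscillator systems. Prog. Theor. Phys., 1983.
15. B. Blumenfeld, S. Preminger, D. Sagi, M. Tsodyks. Dynamics of memory representations in networks with novelty-facilitated synaptic plasticity. Neuron, 2006.
16. R. C. Singleton. Generalized snake-in-the-box codes. IEEE Trans. Electronic Computers, 1966.

## Appendix A: Energy, Volume and Slow Population Dynamics

Choose times $T\to\infty$ that realize the lower limit defining $\tau$. Pass to a subsequence along which the finitely many averages $\langle a\rangle=\lim\frac1{NT}\sum_i\int_0^Ta_i\,dt$ used below exist. Put

$$
f=\frac1\tau,\qquad \omega=\tfrac12\langle|\dot v|\rangle,\qquad D=\mathcal T_f\langle\dot v^2\rangle,\qquad X=\frac{\langle1-y^2\rangle}{\mathcal T_f},\qquad W=\langle|\dot s|\rangle .
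$$

### A.1 Energy

Let $\tilde y=\sum_\mu p_\mu\xi^{(\mu-1)}\in[-1,1]^N$. Then

$$
\frac{d}{dt}\ln Z=\alpha_s\,y\cdot\dot v+\alpha_c\,\tilde y\cdot\dot s .
$$

Since $\ln Z$ is bounded on the cube, $\alpha_s\langle y\dot v\rangle\le\alpha_cW$. Also $y=v+\mathcal T_f\dot v$ and $\langle v\dot v\rangle=0$, so $\langle y\dot v\rangle=D$. This proves (2), that is, $rD\le W$.

### A.2 Volume

Because the patterns are binary, $\partial y_i/\partial v_i=\alpha_s(1-y_i^2)$. The divergence of (1) is therefore

$$
\frac{\alpha_s}{\mathcal T_f}\sum_i(1-y_i^2)-\frac N{\mathcal T_f}-\frac N{\mathcal T_d}.
$$

Let $J_t$ be the Jacobian determinant of the time-$t$ flow. The flow maps the cube injectively into itself, so the mean of $J_t$ over the cube is at most $1$. By Markov's inequality and Borel–Cantelli, almost every state has $J_j\le j^2$ for all large integers $j$.

By Liouville's formula, $\ln J_t$ is the time integral of the divergence, which is bounded. Hence $\limsup_t t^{-1}\ln J_t\le0$ almost everywhere. This proves (3), that is,

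$$
\alpha_sX\le\frac1{\mathcal T_f}+\frac1{\mathcal T_d}.
$$

### A.3 The slow population

The function $\psi(x)=2x\tanh\frac1{2x\mathcal T_d}$, with $\psi(0)=0$, is continuous and concave, being the perspective of a concave function. We claim that

$$
W\le\psi(\omega).\tag{7}
$$

First let $\sigma(t)\in\{\pm1\}$ switch $q$ times on $[0,T]$, and let $\mathcal T_d\dot x=\sigma-x$ with $x(0)=0$. Direct differentiation gives

$$
\Big|\frac d{dt}\operatorname{artanh}x\Big|=\frac1{\mathcal T_d}+\frac12\frac d{dt}\ln(1-x^2).
$$

Thus the total variation of $\operatorname{artanh}x$ is at most $T/\mathcal T_d$. The function $x$ has $q+1$ monotone pieces, and $|\tanh a-\tanh b|\le2\tanh(|a-b|/2)$. Jensen's inequality gives $\operatorname{TV}(x)\le T\psi((q+1)/T)$.

Now write $v_i=\frac12\int_{-1}^1\operatorname{sgn}(v_i-\ell)\,d\ell$. By the coarea formula, the number of crossings of level $\ell$, averaged over $\ell\in[-1,1]$, is $\frac12\operatorname{TV}(v_i)$. The initial value $s_i(0)$ contributes at most $1$ to $\operatorname{TV}(s_i)$. Linearity and concavity give

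$$
\operatorname{TV}(s_i)\le1+T\psi\Big(\frac{\operatorname{TV}(v_i)/2+1}{T}\Big).
$$

Averaging over $i$, applying Jensen's inequality again and letting $T\to\infty$ proves (7).

## Appendix B: Lower Bounds on the Escape Time

Assume that $\tau<\infty$ and that (3) holds.

### B.1 Proof of (5)

If $\dot v_i\ge0$, then

$$
\mathcal T_f(|\dot v_i|-y_i\dot v_i)=(1-y_i)(y_i-v_i)\le1-y_i^2 .
$$

The case $\dot v_i<0$ is symmetric. Hence $2\omega\le D+X$, and Appendix A gives

$$
2\omega\alpha_s\le\alpha_cW+\frac1{\mathcal T_f}+\frac1{\mathcal T_d}\le\alpha_c\psi(\omega)+\frac1{\mathcal T_f}+\frac1{\mathcal T_d}.
$$

Each flip has variation at least $2(1-\delta)$, so $1/\omega\le\hat\tau$. Dividing by $2\omega$ proves (5). ∎

### B.2 The optimal single flip

Let $Y_\beta(v)=\min\{1,\,v+\cot\beta\sqrt{1-v^2}\}$. This function is concave with its maximum at $v=1$, so it is nondecreasing. With $v=-\cos\vartheta$, we have $Y_\beta<1$ exactly when $\vartheta<2\beta$. Therefore

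$$
\int_{-1}^1(Y_\beta-v)\,dv=\cot\beta\int_0^{2\beta}\sin^2\vartheta\,d\vartheta+2\cos^4\beta=\beta\cot\beta+\cos^2\beta,\tag{8}
$$

$$
\int_{-1}^1\frac{1-Y_\beta^2}{Y_\beta-v}\,dv=\int_0^{2\beta}2(\cos\vartheta-\cot2\beta\sin\vartheta)\sin\vartheta\,d\vartheta=1-2\beta\cot2\beta .\tag{9}
$$

Take $\beta$ from (4), put $\Lambda=1/\cos^2\beta$, and define for $|v|<1$

$$
G(v)=\min_{v<y\le1}\Big[\frac{1-y^2}{y-v}+\Lambda(y-v)\Big].
$$

With $u=y-v$, the bracket equals $(1-v^2)/u-2v+u\tan^2\beta$. Its minimizer is thus $y=Y_\beta(v)$. Hence $0\le G\le2\Lambda$, and (8) and (9) give $\int_{-1}^1G=K(r)+2\Lambda/r$.

### B.3 Proof of (6)

The quantity $(1-y_i^2)/\mathcal T_f+\Lambda\mathcal T_f\dot v_i^2$ is at least $G(v_i)\dot v_i$. For $\dot v_i>0$ this follows from the definition of $G$, and otherwise it follows from nonnegativity. Integrate over each upward flip, and use the mirror inequality for downward flips. This gives

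$$
X+\Lambda D\ge f\Big(K(r)+\frac{2\Lambda}r-4\Lambda\delta\Big).\tag{10}
$$

To bound $D$, let $\sigma_i(t)\in\{\pm1\}$ record which of the two end intervals $v_i$ visited last, with an arbitrary constant value before its first visit. It switches once per flip, with at most one exception, and $|v_i-\sigma_i|\le(1-v_i^2)/\delta$.

Split the input of $s_i$ into $\sigma_i$ and $v_i-\sigma_i$. The first part contributes at most $2f$ to $W$. The second contributes at most $2\langle|v-\sigma|\rangle/\mathcal T_d$, because the filter does not increase mean absolute value. Moreover, $\langle1-v^2\rangle=\mathcal T_f(X+D)$. With $\lambda=2\varepsilon/\delta\le\frac12$, we obtain

$$
rD\le W\le2f+\lambda(X+D).
$$

Thus $D\le2f/r+O_r(\lambda)(f+X)$. Substituting in (10) gives

$$
(1+O_r(\lambda))X\ge f\big(K(r)-O_r(\delta+\lambda)\big).
$$

Since $X\le(1+\varepsilon)/(\alpha_s\mathcal T_f)$, this proves (6) and completes Theorem 1. ∎

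### B.4 The lower bounds in Theorem 2

For $r<1$, divide (5) by $\alpha_c$ and let $\alpha_c\to\infty$. This gives $\liminf\tau^*\ge(1-\delta)\,2\mathcal T_d\operatorname{artanh}r$.

For $r=1$, put $x=\hat\tau/\mathcal T_d$. Since $1-\tanh(x/2)\ge e^{-x}$, inequality (5) gives $xe^x\ge2\alpha_s/(1+1/\varepsilon)$. Hence $x\ge(1-o(1))\ln\alpha_s$.

For $r>1$, use (6). ∎

## Appendix C: Attaining the Limit for $r\le1$

Take $N=1$ and the list $(+1,-1)$. Rescale time so that $\mathcal T_d=1$ and $\mathcal T_f=\varepsilon<1$. Then $y=\tanh(\alpha_cz)$, where

$$
z=rv-s,\qquad \dot z=r(y-v)/\varepsilon-(v-s).
$$

Start with $z=0$ and $v=-a$, where $a\in[\frac12,1]$. On a short initial interval independent of the gain, $\dot z$ is bounded below by a positive constant. As $\alpha_s\to\infty$, the solution therefore converges to the solution with $y\equiv1$:

$$
v^\circ=1-(1+a)e^{-t/\varepsilon},\qquad s^\circ=1-(1+ra)e^{-t}-\frac{\varepsilon(1+a)}{1-\varepsilon}\big(e^{-t}-e^{-t/\varepsilon}\big).
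$$

The convergence is uniform in $a$ and on compact time intervals preceding the next zero of $z^\circ=rv^\circ-s^\circ$.

We bound the time of the next zero of $z$ and show that $v>1-\delta$ there. By symmetry the argument then repeats forever, with a flip in each later interval between zeros. The starting segment is transversal to the flow, so the trajectories through it fill a set of positive area.

**The case $r<1$.** As $\varepsilon\to0$, the next zero of $z^\circ$ is at

$$
t^\circ=\ln\frac{1+ra}{1-r}+o(1),
$$

and $v^\circ(t^\circ)=1-o(\varepsilon)$. Fix a small $\varepsilon$. In a neighbourhood of the state $(v^\circ,s^\circ)(t^\circ)$ we have, at every gain,

$$
\dot z\le r(1-v)/\varepsilon-(v-s)\le-(1-r)/2 .
$$

Velocities are bounded independently of the gain. So the next zero of $z$ tends to $t^\circ$ as $\alpha_s\to\infty$, and $v>1-\delta$ there. Since $a\le1$, this proves the upper bound for $r<1$.

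**The case $r=1$.** Now $z^\circ=(1+a)(e^{-t}-e^{-t/\varepsilon})/(1-\varepsilon)$ is positive for all $t>0$. Choose a fixed $T$ such that $s(T)>1-\delta$ and $\dot z(T)<0$ for all large gains and all $a$. Since $\dot s=z$, we have $v=s>1-\delta$ at the next zero of $z$.

Until that zero, $\rho=-\dot z/z$ satisfies

$$
\varepsilon\dot\rho=(1-\rho)(1-\varepsilon\rho)+\alpha_s\operatorname{sech}^2(\alpha_sz)\,\rho .
$$

For $t\ge T$, it follows that $\rho>0$ and $\rho\ge1-e^{-(1-\varepsilon)(t-T)/\varepsilon}$. Hence $z\le Ce^{-t}$ with $C$ independent of the gain.

After time $\ln\alpha_s+O(1)$ we thus have $\alpha_sz\le1$ and $\rho\ge\frac12$. For large gain this forces $\dot\rho\ge\rho^2$, so $z$ vanishes within two more time units. Therefore $\tau\le\ln\alpha_s+O(1)$. ∎

## Appendix D: Following a Walk in the Static Regime

Fix $r>1$, $\mathcal T_f$ and $\mathcal T_d$.

### D.1 Profiles and walks

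A *profile* is a nondecreasing Lipschitz function $Y:[-1,1]\to(-1,1]$ such that $Y=1$ near $1$, $Y(v)>v$ for $v<1$, and $\int_{-1}^1(Y-v)\,dv<2/r$. Its *cost* is

$$
K_Y=\int_{-1}^1\frac{1-Y^2}{Y-v}\,dv>0 .
$$

There are profiles with $K_Y\le K(r)+\kappa$ for every $\kappa>0$. Take $\beta'$ slightly larger than $\beta$, and set $Y(v)=Y_{\beta'}(\min\{v+\kappa',1\})$ with $\kappa'>0$ small. The claim follows from (8) and (9), because $(1-y^2)/(y-v)$ decreases in $y$.

Fix a profile and define

$$
\Theta=\frac{1+Y}2,\qquad\theta_0=\Theta(-1)>0,\qquad B(v)=\int_{-1}^v\Theta,\qquad b(\theta)=\min_{|v|\le1}\,[B(v)-\theta v].
$$

For $\theta\in[\theta_0,1]$ we have $|b(\theta)|\le1$. Convexity of $B$ gives

$$
\theta v+b(\theta)\le B(v),\quad\text{with equality exactly when }\theta=\Theta(v).\tag{11}
$$

Put $\phi(V,S)=V-B(V)+S/r$. This function is nondecreasing in both arguments, and $\phi(-1,-1)<0<\phi(1,1)$. The last inequality is the integral condition on $Y$. The *ideal flip* solves

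$$
\mathcal T_f\dot V=Y(V)-V,\qquad\mathcal T_d\dot S=V-S,\qquad V(0)=S(0)=-1 .\tag{12}
$$

Along it, $\phi$ has positive derivative for $t>0$ and vanishes at a unique time $t_Y$.

From here on, Greek indices label the steps of an $L$-periodic walk $z^\mu\in\{\pm1\}^n$. Step $\mu$ leads from $z^{\mu-1}$ to $z^\mu$ by changing one coordinate $i(\mu)$ to the value $\sigma_\mu$. The walk has *spread* $k$ if $L\ge2k$ and

$$
d_H(z^\mu,z^\nu)\ge\min\{k,|\mu-\nu|_L\},
$$

where $d_H$ is Hamming distance and $|\cdot|_L$ is cyclic distance. In particular, its $L$ vertices are distinct, and any $k$ consecutive steps change different coordinates.

### D.2 The stored list

For a large integer $g$, put

$$
\Gamma=2\alpha_sg,\qquad\zeta=e^{-\Gamma},\qquad Q=2r+\frac1{\alpha_c},\qquad m=\Big\lceil\frac{(Q+5)r}{r-1}\Big\rceil .
$$

Represent each coordinate of the walk by a *block* of $g$ neurons, and add $mg$ *anchor* neurons. Thus $N=g(n+m)$. For every step $\mu$ and every subset $A$ of block $i(\mu)$ with $\theta=|A|/g\ge\theta_0$, define two patterns.

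- The *frame* $(\mu,A)$ equals $z^{\mu-1}$ on the blocks, except that the neurons of $A$ are flipped. All its anchors are $+1$.
- The *cue* $(\mu,A)$ equals $z^{\mu-1}$ on the blocks. Its first $2g$ anchors hold the $\pm1$ indicator of $A$ and its negative. The next $q(\theta)$ anchors are $+1$ and the rest are $-1$, where

$$
q(\theta)=\Big\lfloor\frac{\Gamma(b(\theta)+1)+g\ln2-\ln\binom g{\theta g}}{2\alpha_c}\Big\rfloor\in[0,Qg].
$$

List each cue immediately before its frame, in increasing order of $\mu$. The blocks of a frame determine $(\mu,A)$, as do the blocks and anchors of a cue. The anchors distinguish frames from cues. So all patterns are distinct, and $P\le2^{g+1}L$.

The frames of step $\mu$ form *family* $\mu$. The *mass* of a set of patterns is its total softmax probability.

**Proposition 4.** *There are $C,\gamma_0>0$, depending only on $r,\mathcal T_f,\mathcal T_d,Y$, with the following property. Let $0<\gamma<\gamma_0$, $\alpha_s>0$ and $\eta=\gamma^2/(1+\alpha_s)$. Let $g$ be sufficiently large, independently of the walk. Suppose the walk has spread*

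$$
k\ge\max\Big\{\frac n{20},\ \frac C\gamma\ln\frac1\eta,\ (1+C\gamma)\frac{\alpha_s\mathcal T_fK_Y}{t_Y}\Big\}.\tag{13}
$$

*Start $v$ and $s$ within $\zeta$, in the maximum norm, of the frame equal to $z^0$ on the blocks. Then there are times $0=t_0<t_1<\cdots$ and an integer $1\le k_0\le k/100$ such that:*

*(a) $|t_{\mu+1}-t_\mu-t_Y|\le C\gamma$ for $\mu\ge1$.*

*(b) During $[t_\mu,t_{\mu+1})$, the feature neurons of every block other than $i(\mu-k_0),\dots,i(\mu+1)$ are within $4\eta$ of their value in $z^\mu$.*

*(c) If $4\eta<\delta$, each step $\mu\ge1$ flips each neuron of its block once, and no other flips occur.*

### D.3 Proof of Proposition 4

Constants in $O(\cdot)$ depend only on $r,\mathcal T_f,\mathcal T_d,Y$. Terms $o(1)$ vanish as $g\to\infty$ with $\gamma$ and $\alpha_s$ fixed, uniformly in time and in the walk.

Let $\bar v,\bar s\in[-1,1]^n$ be the block means, and set

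$$
V_\nu=\sigma_\nu\bar v_{i(\nu)},\qquad S_\nu=\sigma_\nu\bar s_{i(\nu)},\qquad\phi_\nu=\phi(V_\nu,S_\nu).
$$

Let $t_{\mu+1}$ be the first time after $t_\mu$ at which $V_{\mu+1}=-1+\gamma$. Call $[t_\mu,t_{\mu+1})$ *stage* $\mu$. We maintain two conditions:

- **(I)** In stage $\mu$, the mass outside families $\mu$ and $\mu+1$ is at most $\eta$.
- **(II)** Feature neurons in the same block differ by at most $\sqrt\zeta$.

We show that if these hold before a given time, then both hold strictly at that time. This includes time zero and the stage boundaries. Stage lengths are bounded below in Step 3, so continuity then gives both conditions forever.

**Step 1: cues have negligible mass.** Suppose all anchors of $v$ and $s$ are at least $1-1/m$. Compare the field of a frame with that of its cue.

On the blocks, both the frame and the predecessor of the cue differ from the cue within a single block. The blocks therefore favour the cue by at most $4\alpha_sg$.

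The anchors contribute at least $\alpha_s(m-1)g-\alpha_cmg$ to the frame's field. They contribute at most $\alpha_s(3+2Q-m)g+\alpha_cmg$ to the cue's field. The frame thus leads by at least

$$
\Gamma\big[(1-1/r)m-Q-4\big]\ge\Gamma .
$$

So the cues have total mass at most $\zeta$, and $y\ge1-2\zeta$ on the anchors. Since $2\zeta<1/m$, all anchors stay within $2\zeta$ of $1$ forever.

**Step 2: the masses of the families.** By (II) and Step 1, the field of frame $(\nu,A)$ equals a term common to all frames plus

$$
\Gamma\Big[\tfrac12z^{\nu-1}\!\cdot(\bar v+\bar s/r)+\theta V_\nu\Big]+2\alpha_cq(\theta)+o(1).
$$

The definition of $q$ cancels the number of subsets of each size. By (11), the mass of family $\nu$ is therefore proportional to $e^{\Gamma(H_\nu+o(1))}$, where

$$
H_\nu=\tfrac12z^{\nu-1}\!\cdot(\bar v+\bar s/r)+B(V_\nu).
$$

Consecutive levels differ by

$$
\Delta_\nu:=H_{\nu+1}-H_\nu=\phi_\nu+B(V_{\nu+1}).\tag{14}
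$$

Within family $\nu$, the fraction $\theta$ concentrates at $\Theta(V_\nu)$. The concentration is uniform in $V_\nu$, by (11) and compactness. Given $\theta$, the subset $A$ is uniform up to a factor $1+o(1)$.

Write $\mathcal T_f\dot V_\nu=U_\nu-V_\nu$. In stage $\mu$, let $p$ be the mass of family $\mu+1$. Condition (I) gives

$$
-1+2\theta_0p\le U_{\mu+1}\le-1+2p+2\eta,\tag{15}
$$

$$
U_\mu=Y(V_\mu)+p\,(1-Y(V_\mu))+O(\eta).\tag{16}
$$

On every other block, $y$ is within $2\eta$ of $z^\mu$.

**Step 3: resting blocks settle.** We prove two facts together by induction on $\mu$. First, every stage lasts at least $\gamma\mathcal T_f/4$. Second, in stage $\mu$ the blocks specified in (b) have $\bar v$ and $\bar s$ within $3\eta$ of $z^\mu$. We call these blocks *settled*.

A block specified in (b) has received an input within $2\eta$ of its target either since time zero or for $k_0$ complete stages. The two linear filters forget their initial values exponentially. So a suitable $k_0=O(\gamma^{-1}\ln(1/\eta))$ makes the block settled, and (13) ensures $k\ge100k_0$.

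At time $t_\mu$ we have $V_{\mu+1},S_{\mu+1}\le-1+3\eta$, by the preceding stage or the initial condition. Since $|\dot V_{\mu+1}|\le2/\mathcal T_f$, stage $\mu$ lasts at least $\gamma\mathcal T_f/4$. This closes the induction. Together with (II), it gives (b).

**Step 4: only two families matter.** Let $\nu\ge1$. From $t_\nu$ through stage $\nu+k-2$, we have $U_\nu\ge Y(V_\nu)-O(\eta)$. Also $Y(v)-v$ is at least a constant multiple of $1-v$. Hence $V_\nu$ increases unless it is within $O(\eta)$ of $1$, and it never falls more than $O(\eta)$ below an earlier value.

At time $t_\nu$ we have $S_\nu\le V_\nu$, so afterwards $S_\nu\le V_\nu+O(\eta)$. Consequently $S_\nu$ and $\phi_\nu$ also never fall more than $O(\eta)$ below an earlier value.

Before stage $\nu$ ends, $V_{\nu+1}$ reaches $-1+4\eta$ for the first time. At that moment (15) gives $p\ge\eta$. Step 2 then gives $\Delta_\nu\ge-o(1)$, and (14) gives $\phi_\nu\ge-5\eta$. So $\phi_\nu\ge-O(\eta)$ from then through stage $\nu+k-2$. For $\nu\le0$ the same bound holds from time zero, because $V_\nu$ and $S_\nu$ remain within $O(\eta)$ of $1$.

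Now consider stage $\mu$, and put $k'=\lfloor k/2\rfloor$.

*Earlier families.* For $\mu-k'\le\nu<\mu$, the preceding bounds give

$$
\Delta_\nu\ge-O(\eta)+\theta_0(\gamma-O(\eta))\ge\theta_0\gamma/2 .
$$

*Later families.* For $\mu<\nu\le\mu+k'$, each of $V_\nu,S_\nu,V_{\nu+1}$ is at most $-1+\gamma$. Hence $\Delta_\nu\le-\frac12$.

Summing two geometric series shows that these nearby families, other than $\mu$ and $\mu+1$, have total mass $o(1)$.

*Remote families.* If $|\nu-\mu|_L\ge k'$, then $z^{\nu-1}$ and $z^{\mu-1}$ differ in at least $k'$ coordinates. Each settled one contributes at most $-\frac12$ to $H_\nu-H_\mu$. There are at most $k_0+2$ others, each contributing at most $2$. Since $0\le B\le2$,

$$
H_\nu-H_\mu\le-\frac{k'}2+\frac52(k_0+2)+2\le-\frac{k'}4\le-\frac n{240}.
$$

There are at most $2^n$ families, so the remote mass is $o(1)$ uniformly in $n$. With Step 1, this proves (I) strictly. The near-monotonicity of $V_\nu$, together with (b) and (II), gives (c).

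**Step 5: stage lengths.** Stage $\mu\ge1$ starts with $(V_\mu,S_\mu)$ within $\gamma$ of $(-1,-1)$. By Step 4, it cannot end before $\phi_\mu$ reaches $-2\gamma$. Until then $\Delta_\mu\le-\gamma$, so $p=o(1)$. By (16) and Gronwall's inequality, the pair follows (12) to within $O(\gamma)$ for elapsed times up to $2t_Y$. The stage therefore lasts at least $t_Y-O(\gamma)$.

Whatever the value of $p$, comparison with (12) bounds $V_\mu$ and $S_\mu$ below by the ideal flip minus $O(\gamma)$, over the same range of times. After elapsed time $t_Y+O(\gamma)$ we thus have $\Delta_\mu\ge\phi_\mu\ge\gamma$, and hence $p\ge\frac34$. By (15), the stage ends within a further time $O(\gamma)$. This proves (a). The last argument also shows that stage $0$ lasts $O(\gamma)$.

**Step 6: blocks stay synchronized.** Fix neurons $j,l$ in one block, and put $u=v_j-v_l$. Let $c(t)$ be twice the mass of the frames whose entries at $j$ and $l$ differ. Only those frames contribute to $y_j-y_l$.

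Pair them by exchanging $j$ and $l$. The fields in a pair differ by $2\alpha_su+e$, where $e$ comes from four anchor entries of the cues. By Step 1, $|e|\le8\alpha_c\zeta$. A pair of mass $\pi$ contributes $2\pi\tanh(\alpha_su+e/2)$ to $y_j-y_l$. Hence, for almost every time,

$$
\mathcal T_f\frac{d|u|}{dt}\le(\alpha_sc-1)|u|+8\alpha_c\zeta .\tag{17}
$$

Suppose step $\nu$ changes this block. In stage $\nu-1$ we have $c\le2p+2\eta$, and (15) gives $\mathcal T_f\dot V_\nu\ge2\theta_0p-\gamma$. The integral of $c$ over that stage is therefore $O(\gamma)$.

A uniform subset of size $\theta g$ separates $j$ and $l$ with probability $2\theta(1-\theta)g/(g-1)$. So in stage $\nu$, Step 2 gives

$$
c\le1-Y(V_\nu)^2+O(\eta).
$$

On the interval where $Y<1$, the difference $Y(v)-v$ is bounded away from zero. By (16), $V_\nu$ crosses this interval at most once, with $\mathcal T_f\dot V_\nu\ge(1-O(\eta))(Y(V_\nu)-V_\nu)$. Changing variables shows that stages $\nu-1$ and $\nu$ together contribute at most $(1+O(\gamma))\mathcal T_fK_Y$ to $\int c\,dt$.

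Outside such pairs of stages, $c\le2\eta$. By (a), two steps of the same block are separated by time at least $(1-O(\gamma))kt_Y$. Now use the last term of (13) and $\alpha_s\eta\le\gamma^2$. For $C$ large and $\gamma_0$ small,

$$
\int_t^{t'}(\alpha_sc-1)\le C_1-\gamma(t'-t),
$$

where $C_1$ is independent of $g$ and of the walk. Gronwall's inequality in (17) yields

$$
|u|\le e^{C_1/\mathcal T_f}\Big(2+\frac{8\alpha_c}\gamma\Big)\zeta<\sqrt\zeta
$$

for large $g$. This proves (II) strictly and completes the proof. ∎

## Appendix E: Speed and Capacity in the Static Regime

### E.1 The upper bound in Theorem 2 for $r>1$

Use the Johnson counter, the walk that changes coordinates $1,2,\dots,n,1,2,\dots$ in turn. It has $L=2n$ and spread $n$. Fix $Y$ and $\gamma$, and choose

$$
n=\big\lceil(1+C\gamma)\,\alpha_s\mathcal T_fK_Y/t_Y\big\rceil .
$$

For large $\alpha_s$, both (13) and $4\eta<\delta$ hold. Each step produces $g$ flips among $g(n+m)$ neurons. On a set of positive volume, therefore,

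$$
\tau\le(n+m)(t_Y+C\gamma).
$$

The integer $m$ stays bounded as $\alpha_s\to\infty$. Hence

$$
\limsup_{\alpha_s\to\infty}\frac{\tau^*}{\alpha_s\mathcal T_f}\le(1+O(\gamma))K_Y .
$$

Let $\gamma\to0$, and then use the profiles of Appendix D.1 with $\kappa\to0$. The upper limit is at most $K(r)$, for every $\varepsilon$ and $\delta$. With Appendices B.4 and C, this proves Theorem 2. ∎

### E.2 Proof of Theorem 3

Fix a profile and $\gamma<\gamma_0$ with $4\eta<\delta$. Let $\ell$ be the least multiple of $4$ such that $\ell\ge\max\{d,8\ln R\}$ and $\ell/4$ exceeds the last two terms of (13).

Choose addresses $a^1,\dots,a^R\in\{\pm1\}^\ell$ at pairwise distance at least $\ell/4$. A greedy choice succeeds, because Hoeffding's inequality shows that a ball of radius $\ell/4$ occupies at most a fraction $e^{-\ell/8}$ of the cube.

The walk has four registers: a Johnson counter on $2\ell$ coordinates, two address registers of length $\ell$, and an output register of length $d$. Thus $n\le5\ell$.

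A *lap* consists of $4\ell$ ticks. Each tick advances the counter and then changes at most one other coordinate. Lap $j$ begins with both addresses equal to $a^j$ and the output equal to $w^j$. Its four quarters act as follows, treating one coordinate per tick and skipping any change that is not needed:

1. Rewrite the first address to $a^{j+1}$.
2. Rewrite the output to $w^{j+1}$.
3. Rewrite the second address to $a^{j+1}$.
4. Change only the counter.

The walk closes after $R$ laps, and $4\ell R\le L\le8\ell R$.

We check that it has spread $\ell/4$. It suffices to consider two vertices whose counters differ in fewer than $\ell/4$ coordinates. Their tick counts then differ by $4\ell j+e$ with $|e|<\ell/4$.

If $j\equiv0\pmod R$, the vertices are joined by a stretch of the walk in which no coordinate changes twice. Their distance equals the length of that stretch.

Otherwise, the short arc between their phases in the lap misses the first quarter or the third. The corresponding address register holds two different addresses at the two vertices, so their distance is at least $\ell/4$.

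Proposition 4 now applies with $k=\ell/4$. Designate one neuron in each output block. At the end of a lap, the output has been unchanged for at least $2\ell>k_0$ steps, and the next step belongs to the counter. So (b) gives the required visits, and (c) gives the statement about flips.

Finally, $g$, $m$ and $\zeta$ do not depend on the sequence. Therefore $N=g(n+m)=O(d+\ln R)$ and $P\le2^{g+1}L=O(RN)$, with constants depending only on the parameters and $\delta$. ∎
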